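# Lowering the Degree in the Smoothed Analysis of the $k$-Means Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Manthey and Röglin bounded the expected number of iterations of the $k$-means method on $n$ points in $\mathbb R^d$, perturbed by Gaussians of standard deviation $\sigma$, by a polynomial in $n^{\sqrt k}$ and $1/\sigma$. Arthur, Manthey, and Röglin later obtained the polynomial bound $O(n^{34}k^{34}d^8\log^4(n)/\sigma^6)$.

We prove two bounds of much smaller degree. The first holds for all $k$. Up to logarithmic factors, it is $n^6(n^{4/d}+k^4)d^5/\sigma^2$ for $d\ge4$ and $n^6(nk+k^4)/\sigma^2$ for $d\in\{2,3\}$. The second is $k^{O(k/\gamma)}n^{3+\gamma}d^5/\sigma^2$ for every $\gamma\in(0,1]$, and it also controls higher moments. For $k=o(\log n/\log\log n)$, it gives $n^{3+o(1)}d^5/\sigma^2$ iterations in every dimension.

## 1 Introduction

The $k$-means method [9] clusters a point set by alternately assigning points to their nearest centers and moving the centers to the means of their clusters. It usually stops after few iterations, although it can take exponentially many even in the plane [15].

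Smoothed analysis [14] explains such discrepancies by adding a little noise to an adversarial input and bounding the expected running-time. For $k$-means, this expectation is known to be polynomial [2]. The polynomial has degree 34 in both $n$ and $k$, however, and the authors of [2] name a bound of small degree as a goal for later work. We reduce the degree in $n$ to at most 7. The degree tends to 6 as the dimension grows, and it is $3+o(1)$ if there are few clusters.

### 1.1 $k$-Means Method

The input consists of points $x_1,\dots,x_n\in\mathbb R^d$ and $k$ initial centers. An iteration has two parts:

1. Put each point into the cluster $C_i$ of a nearest center $c_i$.
2. Replace each $c_i$ by the mean of $C_i$. As in [2], empty clusters are discarded.

The method stops when an iteration changes nothing. Every change of the clustering decreases the potential $\Psi=\sum_i\sum_{x\in C_i}\|x-c_i\|^2$.

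### 1.2 Related Work

No clustering occurs twice in a run, so counting Voronoi partitions gives a worst-case bound of $W=n^{3kd}$ iterations ([8]; see [2, Section 1.1]). The first smoothed bound, $\mathrm{poly}(n^k,1/\sigma)$, is due to Arthur and Vassilvitskii [3]. Manthey and Röglin [11] proved the bounds $\mathrm{poly}(n^{\sqrt k},1/\sigma)$ and $k^{kd}\,\mathrm{poly}(n,1/\sigma)$. The best general bound that we know of is
$$O\big(n^{34}k^{34}d^8\log^4(n)/\sigma^6\big),$$
by Arthur, Manthey, and Röglin [2]. For the related Hartigan–Wong method, Manthey and van Rhijn [12] proved $k^{12kd}\,\mathrm{poly}(n,k,d,1/\sigma)$.

We reuse several ideas from this work. Transition graphs, balanced clusters, and the recovery of an unbalanced cluster's center from its moving points come from [2]. The use of a cluster that takes three different values comes from [3, 11]. Our second bound uses a rank argument of the kind developed for local Max-Cut [1, 6]. We also need to bound the measure of a neighborhood of an algebraic set. Bounds of this type appear in [4, 10, 16], and we prove a convenient version by the classical method of counting components of affine sections (see [5]).

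### 1.3 New Results

Throughout, $x_1,\dots,x_n$ are independent Gaussian vectors with means in $[0,1]^d$ and covariance $\sigma^2I$, where $0<\sigma\le1$ and $2\le k\le n$. Larger $\sigma$ reduces to $\sigma=1$ by scaling. Let $T$ be the largest number of iterations over all initial centers. In particular, the initial centers may depend on the perturbed points.

**Theorem 1.1.** *For $d\ge4$,*
$$\mathbb E[T]=O\!\left(\frac{n^6\,(n^{4/d}\log^4n+k^4)\,d^5}{\sigma^2}\right).$$
*For $d\in\{2,3\}$,*
$$\mathbb E[T]=O\!\left(\frac{n^7k\log^2n+n^6k^4\log n}{\sigma^2}\right).$$

The second result has the form of the bound $k^{kd}\,\mathrm{poly}(n,1/\sigma)$ of [11]. It removes $d$ from the exponent and makes the polynomial nearly cubic in $n$.

**Theorem 1.2.** *For all $d\ge1$ and $\gamma\in(0,1]$,*
$$\mathbb E[T]\le\mathbb E\big[T^{1/\gamma}\big]^{\gamma}\le k^{O(k/\gamma)}\cdot\frac{n^{3+\gamma}d^5}{\sigma^2}.$$

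All hidden constants are absolute. Choosing $\gamma=\sqrt{k\log k/\log n}$ gives the following.

**Corollary 1.3.** *If $k=o(\log n/\log\log n)$, then $\mathbb E[T^p]^{1/p}\le n^{3+o(1)}d^5/\sigma^2$ for every fixed $p\ge1$.*

### 1.4 Outline

Section 2 collects three probability estimates. In Section 3, we show that if the potential drops by at most $\varepsilon$, then the moving points satisfy a system of equations up to an error of $\eta=\sqrt{n\varepsilon}$.

Suppose that $m$ points move between $a$ clusters. A union bound costs a factor of about $n^m$, and each independent equation gains a factor of about $\eta/\sigma$. We extract independent equations in two ways. Adjusting the points yields roughly $m-a$ of them (Section 4), and adjusting the centers yields $a-2$ (Section 5). One of these numbers is roughly $m/2$ or more (Section 6). Hence $\eta$ is unlikely to be much smaller than $\sigma/n^2$, which corresponds to a drop of $\sigma^2/n^5$.

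Section 7 treats long sequences of iterations. There we show that all points moving in a slow sequence are controlled by one fixed Voronoi diagram. Both theorems are derived in Section 8.

### 1.5 Preliminaries

The letter $C$ denotes absolute constants whose value may change. A *step* is an iteration, other than the first, that changes the clustering. It is *regular* if it discards no cluster. Fewer than $k$ steps of a run are irregular.

Almost surely, disjoint nonempty sets of data points have distinct means, and no data point is equidistant from two such means. So we may assume that no ties occur in any step.

Consider a regular step with old centers $c_i$, new centers $c_i'$, and new cluster sizes $n_i'$. If $x_e$ moves from cluster $i$ to cluster $j$, let $H_e$ be the bisector of $c_i$ and $c_j$. By [2, Lemmas 2.2 and 2.3], the potential drops by exactly
$$\sum_{e\colon i\to j}2\|c_i-c_j\|\operatorname{dist}(x_e,H_e)+\sum_in_i'\|c_i'-c_i\|^2.\tag{1}$$

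Let $\Delta_L$ be the smallest total drop over $L$ consecutive regular steps of any run, or $\infty$ if there are no such steps. After the first iteration, the potential is at most $\Psi^*=\sum_e\|x_e\|^2$. Cutting a run into blocks of $L$ steps gives
$$T\le2+L\,(k+\Psi^*/\Delta_L).\tag{2}$$

We use one known fact about the dynamics.

**Lemma 1.4** (Manthey and Röglin [11, Section 4]). *During any four consecutive regular steps, some cluster equals at least three different sets of points.*

A *row* is a vector $r\in\{-1,0,1\}^n$. We write
$$b(r)=\sum_er_e\qquad\text{and}\qquad r(c)=\sum_er_e(x_e-c)\quad\text{for }c\in\mathbb R^d.$$
Two rows allow us to eliminate $c$. The integer vector $\rho=b(r)r'-b(r')r$ satisfies
$$\sum_e\rho_ex_e=b(r)\,r'(c)-b(r')\,r(c).\tag{3}$$

## 2 Properties of Perturbed Point Sets

None of the estimates in this section depends on the means of the points.

**Lemma 2.1.** *Let $\rho^1,\dots,\rho^h\in\mathbb Z^n$ be linearly independent. The probability that $\|\sum_e\rho^l_ex_e\|\le w$ for all $l$ is at most $(w/\sigma)^{hd}$.*

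*Proof.* The Gram determinant of the $\rho^l$ is a positive integer. So the $hd$ coordinates of the sums have joint density at most $(\sqrt{2\pi}\sigma)^{-hd}$. They must lie in a cube of side length $2w$. ∎

The next lemma is a variant of one in [3].

**Lemma 2.2.** *Let $v>d$. The probability that some $v$ data points have total distance at most $w$ from some hyperplane is at most $d\binom nv(\sqrt d\,w/\sigma)^{v-d}$.*

*Proof.* Some coordinate of the unit normal has absolute value at least $1/\sqrt d$. Fix this coordinate and the $v$ points, and condition on all other coordinates. The remaining $v$ values form a Gaussian vector in $\mathbb R^v$. It must be within distance $\sqrt d\,w$ of the span of the all-ones vector and the other $d-1$ coordinate vectors. Projecting onto $v-d$ directions orthogonal to this span gives the bound. ∎

**Lemma 2.3.** *Let $d\le M\le3q$ and $g\le3M$. Let $V\subseteq(\mathbb R^d)^M$ be the projection of the real zero set of polynomials of degree at most 4 in the $Md$ coordinates and $g$ auxiliary variables. Suppose that $\dim V\le Md-q$. Then the probability that $M$ given data points can be moved into $V$, each by a distance of at most $w$, is at most $(Cd^2w/\sigma)^q$.*

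*Proof.* Let $N=Md$, and let $X\in\mathbb R^N$ list the points. Let $\Sigma$ be the simplex $\{y: y_i\ge-w\text{ for all }i,\ \sum_iy_i\le Nw\}$. It contains $[-w,w]^N$, and its edges have length at most $3Nw$. It has $\binom{N+1}{j+1}$ faces of dimension $j$, each of volume at most $(3Nw)^j/j!$.

If the event occurs, then $X+\Sigma$ meets $V$. Take a face $\Phi$ of least dimension $j$ such that $X+\Phi$ meets $V$. Then $V$ misses the relative boundary of $X+\Phi$. Hence $X+\Phi$ contains an entire connected component of $V\cap(X+\operatorname{aff}\Phi)$.

Fix $\Phi$ and condition on the part of $X$ orthogonal to $\Phi$. This fixes the flat $X+\operatorname{aff}\Phi$. If $j<q$, the flat almost surely misses $V$, since $\dim V<N-j$. In any case, its intersection with $V$ is a projection of a real algebraic set in $j+g$ variables defined in degree at most 4. By Milnor's theorem [13], a zero set in $\mathbb R^l$ defined in degree at most 4 has at most $4\cdot7^{l-1}$ components. So the intersection has at most $7^{j+g}$ components.

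Choose a point in each component. Each chosen point lies in $X+\Phi$ with conditional probability at most $\operatorname{vol}(\Phi)/(\sqrt{2\pi}\sigma)^j$. The total probability is therefore at most
$$\sum_{j\ge q}\binom{N+1}{j+1}\frac{7^{j+g}}{j!}\left(\frac{3Nw}{\sqrt{2\pi}\sigma}\right)^j\le7^gN\sum_{j\ge q}\left(\frac{62N^2w}{q^2\sigma}\right)^j.$$
We have $N/q\le3d$ and $7^gN\le C^q$. If the last base is at most $1/2$, summing the series proves the claim. Otherwise the claimed bound exceeds 1. ∎

## 3 Iterations with a Small Potential Drop

In Sections 3 to 6, we assume $d\ge2$, fix $\varepsilon>0$, and set
$$\eta=\sqrt{n\varepsilon},\qquad d'=\max\{d,4\},\qquad\theta=2+2/d',\qquad s=\lfloor\theta d\rfloor.$$
Thus $s=5$ for $d=2$, $s=7$ for $d=3$, and $s=2d+2$ for $d\ge4$. We call the point set *degenerate* if one of the following holds.

- **(D1)** Some $2d$ points have total distance at most $50d\eta$ from a hyperplane.
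- **(D2)** Some row $r\ne0$ with $b(r)=0$ and at most $s$ nonzero entries has $\|\sum_er_ex_e\|\le50d\eta$.
- **(D3)** Two linearly independent rows $r,r'$, whose supports together contain at most $s$ points, satisfy $\|r(c)\|,\|r'(c)\|\le50d\eta$ for some $c$.

**Lemma 3.1.** *The point set is degenerate with probability at most $(Cn^\theta d^2\eta/\sigma)^d$.*

*Proof.* For (D1), use Lemma 2.2. If (D3) holds and $b(r)=0$, then (D2) holds. If $b(r)\neq 0$, then (3) gives an integer vector $\rho\ne0$ with $\|\sum_e\rho_ex_e\|\le100sd\eta$. There are at most $(9n)^s$ choices for the rows in (D2) or (D3), and Lemma 2.1 applies to each. ∎

By a *graph* we mean a connected directed multigraph without loops whose edges are labeled by distinct data points. Degrees, neighbors, paths, and connectivity ignore directions. We always write $a$ for the number of vertices and $m$ for the number of edges.

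The row $r_i$ of a vertex $i$ is $+1$ on its entering edges, $-1$ on its leaving edges, and 0 elsewhere. Put $b_i=b(r_i)$, and call $i$ *balanced* if $b_i=0$. A graph is *proper* if $m\ge d$, every vertex has at least two neighbors, and every balanced vertex has degree greater than $s$. It is *realized* by pairwise distinct centers $c_i$ if
$$\sum_i\|r_i(c_i)\|\le\eta\qquad\text{and}\qquad\sum_e\operatorname{dist}(x_e,H_e)\le\eta,\tag{4}$$
where $H_e$ bisects the centers at the ends of $e$.

**Lemma 3.2.** *Suppose that the point set is not degenerate and $\Delta_4\le\varepsilon$. Then some proper graph $G$ with $a\le k$ is realized by centers at pairwise distances greater than $21\eta$. Moreover, $G$ has a vertex 1, of degree $D$, and there is a row $r^*$ linearly independent of $r_1$, such that*
$$|\operatorname{supp}r^*|\le D,\qquad|\operatorname{supp}r^*\cup\operatorname{supp}r_1|>s,\qquad\|r^*(c_1)\|\le(3D+1)\eta.$$
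*In particular, $D>s/2$ and $m\ge D+1$.*

*Proof.* Consider a regular step with drop at most $\varepsilon$. Its *transition graph* has the clusters as vertices and an edge $i\to j$ for each point moving from $i$ to $j$. We have $r_i(c_i)=n_i'(c_i'-c_i)$. So (1) and the Cauchy–Schwarz inequality give the first part of (4). Also, each center moves by at most $\sqrt\varepsilon\le\eta$.

Next we separate the centers, adapting [2, Lemma 2.5]. Suppose that $\|c_i-c_j\|\le21\eta$. The two new clusters lie on opposite sides of the bisector of $c_i$ and $c_j$, and their means are within $12\eta$ of it. Hence their points have average distance at most $12\eta$ from it. If they contain at least $2d$ points together, the $2d$ closest ones give (D1). Otherwise their indicator vectors give (D3) with $c=c_i$. Thus all centers are more than $21\eta$ apart, and (1) gives the second part of (4).

A balanced vertex of positive degree has degree greater than $s$, since (D2) fails. Suppose that $i$ has exactly one neighbor $j$. Projecting $r_i(c_i)$ onto the direction $c_j-c_i$ and using (4) yields $|b_i|\,\|c_i-c_j\|/2\le2\eta$. So $b_i=0$. But then more than $s$ points move between $i$ and $j$, and (4) gives (D1). Hence every non-isolated vertex has at least two neighbors.

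Now take four consecutive regular steps with total drop at most $\varepsilon$. By Lemma 1.4, some cluster, called 1, takes three values. Three distinct 0/1 vectors are not collinear, so this cluster has linearly independent rows in two of the steps. Let $r_1$ be the one with the larger support, and let $r^*$ be the other. Let $G$ be the component of vertex 1 in the step of $r_1$.

Between the beginnings of the two steps, the center moves by at most $3\eta$. Therefore $\|r^*(c_1)\|\le\eta+3D\eta$. If the joint support had size at most $s$, then (D3) would hold. Hence $D>s/2\ge d$. Finally, a neighbor of vertex 1 has another neighbor, so $m\ge D+1$. ∎

Our plan is to move the points slightly so that many of the approximate equations (4) hold exactly, and then to apply Lemma 2.3. Two observations will be used repeatedly.

First, fix a root $z$. To *push* $y\in\mathbb R^d$ along a path from $j$ to $z$ means to add $\pm y$ to each point on the path. The signs are chosen so that $r_j(c_j)$ increases by $y$, while $r_i(c_i)$ is unchanged for $i\ne j,z$. By pushing along a spanning tree, we can enforce
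$$r_i(c_i)=0\qquad\text{for all }i\ne z.\tag{5}$$
This moves only points on the tree, each by at most $\sum_i\|r_i(c_i)\|$. Under (5), the tree points are determined by the other points and the centers $c_i$ with $i\ne z$. So the solutions of (5), in the points and these centers, form a linear space $\mathcal L$ of dimension $md$.

Second, (5) expresses each unbalanced center other than $c_z$ linearly in the points. A proper graph has at most $m/d$ balanced vertices. Hence the centers $c_i$ with $i\ne z$ require at most $m$ auxiliary variables in Lemma 2.3.

## 4 Adjusting the Points

Let $\mu(z)$ be the degree of $z$ minus the number of its neighbors.

**Lemma 4.1.** *Let $G$ be a proper graph with a vertex $z$. Let $q\ge m/3$ be one of the following numbers:*

- *(a) $m-a+1-\mu(z)$;*
- *(b) $m-a+1-d$;*
- *(c) $m-a+2-\mu(z)$, provided that $m\le8$, the underlying simple graph is a cycle $z,t,u,\dots$ of length at least 4, and exactly one edge joins $t$ and $u$.*

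*Then $G$ is realized with probability at most $(Cd^2\eta/\sigma)^q$.*

*Proof.* (a) Take a spanning tree that contains an edge from $z$ to each of its neighbors. Let $F$ be the set of non-tree edges not incident with $z$, so that $|F|=q$. Given a realization, project each $x_e$ with $e\in F$ onto $H_e$. Afterwards $\sum_i\|r_i(c_i)\|\le3\eta$. Now enforce (5) along the tree. No point has moved by more than $3\eta$, and we have reached the subset of $\mathcal L$ defined by
$$c_i\ne c_j\quad\text{and}\quad\|x_e-c_i\|^2=\|x_e-c_j\|^2\qquad\text{for all }e=ij\in F.\tag{6}$$
For fixed centers, (6) confines $q$ of the freely chosen non-tree points to hyperplanes. So this subset has dimension at most $md-q$. We express $c_i\ne c_j$ as $\tau_e\|c_i-c_j\|^2=1$ with an auxiliary variable $\tau_e$, and Lemma 2.3 applies.

(b) Let $F$ contain all $m-a+1$ non-tree edges, and make $c_z$ an additional unknown. This adds $d$ to the dimension and $d\le m$ auxiliary variables.

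(c) Proceed as in (a), with a tree that also contains the edge $e=tu$. No edge of $F$ is incident with $t$. After the adjustments, $\|x_e-c_t\|$ and $\|x_e-c_u\|$ differ by at most $8\eta$. We make them equal by adding a vector $y$ with $\|y\|\le8\eta$ to $c_t$ and pushing $b_ty$ along an edge from $t$ to $z$. This moves one point by at most $64\eta$.

For every $y\in\mathbb R^d$, this operation preserves (5) and (6), while the new equation confines $y$ to a sphere or a point. So the new equation lowers the dimension by one. ∎

For very small graphs, the loss at the root is too expensive. The row $r^*$ from a second step avoids it.

**Lemma 4.2.** *Let $G$ be a proper graph with $a\le4$, and let $r^*$ be a row outside the span of $r_1,\dots,r_a$. Suppose that $M\le6d$ points occur in $G$ or in $\operatorname{supp}r^*$. Put $q=m-a+1$ if $M>m$, and $q=m-a$ if $M=m$, and suppose that $q\ge M/3$. Then the probability that $G$ is realized by centers with $\|r^*(c_1)\|\le50d\eta$ is at most $(Cd^3\eta/\sigma)^q$.*

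*Proof.* Take $z=1$ and a spanning tree. Subtract from $r^*$ the combination of $r_2,\dots,r_a$ that agrees with it on the tree. The remainder is nonzero. Choose a point $f$ in its support, outside $G$ if $M>m$. On the tree points and $f$, the rows $r^*,r_2,\dots,r_a$ form an invertible matrix of order at most 4 with entries in $\{-1,0,1\}$. Its inverse has bounded entries.

Let $F$ consist of the $q$ non-tree edges different from $f$, and project their points onto their bisectors. By moving the tree points and $f$ by $O(d\eta)$, we can enforce both (5) and $r^*(c_1)=0$. In the resulting system, these $a$ points are determined by the $a$ centers and the other points. Together with (6), this gives dimension at most $ad+(M-a)d-q$. Now apply Lemma 2.3. ∎

## 5 Adjusting the Centers

Lemma 4.1 is weak for graphs that are close to trees. For these, we obtain one equation for almost every vertex.

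Let $G$ be proper, and choose $z$ so that $G'=G-z$ is connected. For an edge $e\colon i\to j$ of $G'$, define a function on $\mathcal L$ by
$$\varphi_e=\|x_e-c_i\|-\|x_e-c_j\|.$$
We use two types of operations, each with a parameter $y\in\mathbb R^d$. Both map $\mathcal L$ to itself.

- **Type A** is given by a vertex $j\ne z$ and a path $\Pi$ from $j$ to $z$. Add $y$ to $c_j$, and push $b_jy$ along $\Pi$. The operation *controls* every edge of $G'$ that is incident with $j$ and is not on $\Pi$.
- **Type B** is given by a vertex set $K$ of $G'$ that is joined to the rest of $G'$ by exactly one edge $e$, and by a path $\Pi$ that avoids $K$ and leads from the outer end $v$ of $e$ to $z$. Add $y$ to all centers in $K$ and to the points of all edges of $G$ incident with $K$. Then restore $r_v(c_v)=0$ by pushing $\pm y$ along $\Pi$. The operation *controls* $e$.

If an operation controls $e$, then it leaves one of the two distances in $\varphi_e$ unchanged. The other becomes $\|y-y_0\|$ for some $y_0$ that does not depend on $y$.

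A *schedule* is a sequence $(e_1,O_1),\dots,(e_q,O_q)$ in which each operation $O_l$ controls $e_l$ and preserves $\varphi_{e_1},\dots,\varphi_{e_{l-1}}$. We also require that the operations of type A use different vertices $j$.

**Lemma 5.1.** *There is a schedule of length $a-2$.*

*Proof.* We prove the following statement by induction on $|K|$.

> Let $K$ induce a connected subgraph of $G'$, and let $t\in K$ be incident with all edges of $G'$ that leave $K$. Let $Q$ be a path from $t$ to $z$ with no other vertex in $K$. Then there is a schedule of length $|K|-1$ whose edges lie inside $K$. Its operations move only centers in $K\setminus\{t\}$, points on $Q$, and points on edges incident with $K\setminus\{t\}$.

The lemma is the case in which $K$ is all of $G'$ and $Q$ is a single edge.

We grow a set $S\subseteq K$, starting with $S=\{t\}$, together with a schedule whose $|S|-1$ edges lie inside $S$. Let $\Gamma$ be $G'[K]$ without the edges scheduled so far. We maintain the invariant that every vertex of $K\setminus S$ is connected to $t$ in $\Gamma$. While $S\ne K$, we distinguish two cases.

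*Case 1: Some component $K'$ of $G'[K\setminus S]$ has only one edge $e=vt'$ to $S$, where $t'\in K'$.* Then $e$ is the only edge of $G'$ that leaves $K'$. By the invariant, $\Gamma$ contains a path from $v$ to $t$ that avoids $K'$. Extend it by $Q$ to a path $\Pi$.

Apply the induction hypothesis to $K'$, $t'$, and the path consisting of $e$ followed by $\Pi$, and append the resulting schedule. Then append $e$, with the operation of type B for $K'$ and $\Pi$. None of these operations moves a center in $S$ or the point of an edge scheduled inside $S$. The last one translates everything inside $K'$, so it also preserves the functions of the edges scheduled there.

Add $K'$ to $S$. The invariant survives, since no path between two vertices of $K\setminus K'$ in $\Gamma$ enters $K'$.

*Case 2: Every component of $G'[K\setminus S]$ has at least two edges to $S$.* For an edge $e$ between $S$ and $K\setminus S$, let $U_e$ be the set of vertices that are connected to $t$ in $\Gamma$ but not in $\Gamma-e$. Choose $e$ with $|U_e|$ minimal.

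We claim that $U_e\subseteq S$. Otherwise $U_e$ contains an entire component of $G'[K\setminus S]$, and hence both ends of an edge $e'\ne e$ from this component to $S$. Deleting $e'$ separates no vertex outside $U_e$ from $t$. It does not separate the end of $e$ inside $U_e$ from $t$ either. So $U_{e'}\subsetneq U_e$, a contradiction.

Let $j$ be the end of $e$ outside $S$. By the claim, $\Gamma-e$ contains a path from $j$ to $t$. Extend it by $Q$ to a path $\Pi$. Append $e$, with the operation of type A for $j$ and $\Pi$, and add $j$ to $S$. The operation affects no earlier edge, and the claim preserves the invariant. ∎

**Lemma 5.2.** *Let $G$ be a proper graph with $q=a-2\ge m/3$. Then $G$ is realized with probability at most $(Cmd^2\eta/\sigma)^q$.*

*Proof.* Fix a schedule of length $q$. Given a realization, first enforce (5), which moves each point by at most $\eta$.

Making the functions $\varphi_{e_l}$ vanish one after another could amplify the errors exponentially, so we only round them. For $l=1,\dots,q$, apply $O_l$ with some $\|y\|\le\eta/m$ so that $\varphi_{e_l}$ becomes an integer multiple $\kappa_l\eta/m$. This is possible because moving $y$ from 0 directly away from $y_0$ increases $\|y-y_0\|$ at unit speed. Later operations preserve the value.

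Since $\sum_j|b_j|\le2m$ and $q\le m$, every point has now moved by at most $4\eta$ in total, and every center by at most $\eta$. Initially $|\varphi_e|\le2\eta$ by (4). Hence $|\kappa_l|\le12m$, and there are at most $(25m)^q$ possible vectors $\kappa$.

Fix $\kappa$, and let $\mathcal L_l\subseteq\mathcal L$ be defined by the first $l$ equations $\varphi_{e_i}=\kappa_i\eta/m$. The operation $O_l$ translates $\mathcal L$ along a $d$-dimensional subspace and leaves $\mathcal L_{l-1}$ invariant. Each of its orbits meets $\mathcal L_l$ in a sphere, a point, or not at all. By induction, $\dim\mathcal L_q\le md-q$.

Each equation can be written with two auxiliary variables as
$$\alpha^4=\|x_e-c_i\|^2,\qquad\beta^4=\|x_e-c_j\|^2,\qquad\alpha^2-\beta^2=\kappa_l\eta/m.$$
So there are at most $m+2q\le3m$ auxiliary variables. Apply Lemma 2.3 and sum over $\kappa$. ∎

## 6 The Drop in Four Iterations

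Each of Lemmas 4.1, 4.2, and 5.2 involves some number $M$ of points and gives an exponent $q$. Here $M=m$, except in Lemma 4.2. Call the pair $(M,q)$ *admissible* if
$$M\le\min\{2q+2,\ \theta q\}.$$
This implies the hypothesis $q\ge M/3$ of the three lemmas.

**Lemma 6.1.** *For $G$ and $r^*$ as in Lemma 3.2, one of the three lemmas applies with an admissible pair.*

*Proof.* Put $\xi=M-2q$. Admissibility means that $\xi\le2$ and $\xi(d'+1)\le M$. We have $M\ge D+1\ge4$, and $D\ge d+2$ if $d\ge4$. Since $\xi=1$ forces $M$ to be odd, every pair with $\xi\le1$ is admissible. A pair with $\xi=2$ is admissible if $M\ge2d'+2$.

We will use the following observation twice:

$(*)$ If $D\le6$ and $j\ne1$ is unbalanced, then $r^*\ne\lambda r_1\pm r_j$ for all $|\lambda|\le1$.

Indeed, equality would give $\|r_j(c_1)\|\le(3D+2)\eta$. Since $b_j(c_j-c_1)=r_j(c_1)-r_j(c_j)$, we would get $\|c_j-c_1\|\le21\eta$, contrary to Lemma 3.2.

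*Case 1: $a=3$.* Let $m_1\ge m_2\ge m_3\ge1$ be the numbers of edges between the three pairs of vertices. Lemma 4.1(a) offers $q=m_1$, which has $\xi\le1$ if $m_3=1$. Lemma 4.1(b) offers $q=m-2-d$, which has $\xi\le1$ if $m\ge2d+3$. So assume that $m_3\ge2$ and $6\le m\le2d+2$. All degrees are then at most $m-2\le s$, and no vertex is balanced.

Suppose that $r^*$ is in the span of the rows of $G$. Then $m>s$, so $d\le3$ and $D\le6$. As the rows sum to zero, $r^*=\lambda r_1+\lambda'r_2$ with $\lambda'\ne0$. The entries on the edges at vertex 3 show that $\lambda,\lambda'\in\{-1,0,1\}$. This contradicts $(*)$.

Hence we can use Lemma 4.2, with $M\le m+D\le2m-2\le6d$. If $M=m$, then $q=m-3$ and $\xi\le0$. Otherwise $q=m-2$ and $\xi\le2$. If $\xi=2$, then $M\ge10$ and $M>s$, so $M\ge2d'+2$.

*Case 2: $a\ge4$.* Let $\delta\ge2$ be the minimum degree. A vertex $z$ of this degree has $\mu(z)\le\delta-2$. So Lemmas 4.1(a) and 5.2 offer an exponent of at least
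$$q=\max\{a-2,\ m-a+3-\delta\}.$$
We show that $\xi\le2$, and that $\xi=2$ implies $m\ge2D$. We use the degree sum $2m\ge D+(a-1)\delta$.

- If $\delta=2$, then $2q\ge m-1$.
- If $\delta=3$, then $2q\ge m-2$. Equality forces $m=2a-2$, and then $D\le2m-3(a-1)=m/2$.
- If $\delta\ge4$, then
$$2\xi\le4a-12+4\delta-2m\le4-(D-\delta)-(a-4)(\delta-4)\le4.$$
Equality forces $D=\delta$, and then $m\ge a\delta/2\ge2D$.

This finishes the proof if $d\ge4$ or $m\ge10$.

It remains to treat $d\le3$, $\xi=2$, and $m\le8$. Then either $\delta=4$ and $G$ is 4-regular on four vertices, or $\delta=3$ and $m=2a-2$. In the latter case, the degree sum is $4a-4\le3a+1$, so all vertices have degree 3 except possibly one of degree 4. In both cases $m-a+3-\delta=m/2-1$.

If some vertex has $\mu(z)<\delta-2$, then Lemma 4.1(a) gives $q\ge m/2$. Otherwise every vertex of degree $\delta$ has exactly two neighbors. An exceptional vertex has two or three neighbors, and hence two by parity. So the underlying simple graph is a cycle.

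If two consecutive vertices are joined by a single edge, then Lemma 4.1(c) allows two different choices of $z$. One of them has degree $\delta$, and it gives $q=m/2$.

Otherwise $G$ is a 4-cycle with all edges doubled. Then $D=4$, and no vertex is balanced. Suppose that $r^*=\sum_i\lambda_ir_i$. Its entry on an edge $i\to j$ is $\lambda_j-\lambda_i$, and it has at most four nonzero entries. So $\lambda$ changes exactly twice around the cycle, each time by $\pm1$. As the rows sum to zero and $r^*\ne\pm r_1$, we find that $\pm r^*$ equals $r_j$ or $r_1+r_j$ for some $j\ne1$. This contradicts $(*)$. Thus Lemma 4.2 applies, either with $(M,q)=(8,4)$ or with $q=5$ and $M\le12$. These pairs are admissible. ∎

**Lemma 6.2.** *Let $q_0=3$ for $d\ge4$, and $q_0=2$ for $d\in\{2,3\}$. Then*
$$\Pr[\Delta_4\le\varepsilon]\le\sum_{q\ge q_0}\left(\frac{CB_q\sqrt{n\varepsilon}}\sigma\right)^q,\qquad\text{where }B_q=n^{2+2/\max\{d',q\}}\min\{k,q\}^2d^2.$$

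*Proof.* By Lemma 3.1, the term $q=d$ covers degenerate point sets. For the others, we take a union bound over the objects supplied by Lemmas 3.2 and 6.1. Admissibility gives $n^M\le(n^{2+2/\max\{d',q\}})^q$. It also gives $q\ge2M/5$. Hence $q\ge q_0$, because $M\ge4$ in general and $M\ge7$ for $d\ge4$.

Whether a graph is realized does not depend on the names of its vertices. Since the edges are labeled and directed, all $a!$ renamings are distinct. Using $a\le m$, the number of graphs up to renaming is therefore at most
$$\binom nm\frac{a^{2m}}{a!}\le e^{2m}n^ma^{m-a}.$$
When Lemma 4.1 is used, $a^{m-a}\le a^{2q}$. When Lemma 5.2 is used, $m-a\le q$ and $m\le2a$. Its additional factor $m^q$ then gives $a^{m-a}m^q\le(2a^2)^q$. In both cases $a\le\min\{k,3q\}$.

For Lemma 4.2, there are at most $\binom nM39^M\le(Cn/M)^M$ pairs $(G,r^*)$. Since $M\ge\max\{d,q\}$, the factor $M^{-M}$ cancels the additional factor $d^q$ in that lemma.

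Finally, each $q$ allows only $O(q^2)$ values of $(M,a)$, which the constant absorbs. ∎

## 7 The Drop in Long Sequences of Iterations

In this section, let $d\ge1$ and $\gamma\in(0,1]$. Set
$$u=\lceil3/\gamma\rceil+1,\quad v=ud,\quad M=kv,\quad h=4ku,\quad L=k^{h+k},\quad\omega=\sqrt\varepsilon.$$
Consider $L$ consecutive regular steps with total drop at most $\varepsilon$. For $0\le t\le L$, denote the clusters, their sizes, their means, and the potential after $t$ of these steps by $C_i^t$, $n_i^t$, $c_i^t$, and $\Psi_t$. We use two failure events.

- **(E1)** Some $v$ points have total distance at most $2v\omega$ from a hyperplane.
- **(E2)** There are $k$ centers and $M$ data points, each within distance $L^2M\omega$ of the bisector of two distinct centers.

**Lemma 7.1.** *If neither event occurs, then at most $2M$ points change their cluster between times 1 and $L$. Moreover,*
$$\sum_in_i^t\|c_i^t-c_i^\tau\|^2\le2L^2M\varepsilon\qquad\text{for }\tau\in\{0,1\}\text{ and }1\le t\le L.\tag{7}$$

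*Proof.* Suppose that $t<L$ and $c_j^t$ is within $\omega$ of another center. Then $C_j^{t+1}$ lies on one side of their bisector, and its mean is within $2\omega$ of it. Since (E1) fails, $n_j^{t+1}<v$.

If two centers are more than $\omega$ apart, then by (1) the points moving between them in one step have total distance at most $\omega/2$ from the bisector. In either case, fewer than $v$ points move from $i$ to $j$ in one step. Hence $n_i^t\le n_i^l+LM\le2LMn_i^l$ for $l\le t$. By the Cauchy–Schwarz inequality and (1),
$$\sum_in_i^t\|c_i^t-c_i^\tau\|^2\le L\sum_{l=1}^t\sum_i2LMn_i^l\|c_i^l-c_i^{l-1}\|^2\le2L^2M\varepsilon.$$

Now evaluate every clustering at the fixed centers $c_i^0$. The clustering at time $t$ has cost
$$\sum_i\sum_{x\in C_i^t}\|x-c_i^0\|^2=\Psi_t+\sum_in_i^t\|c_i^t-c_i^0\|^2.$$
For $t\ge1$, this is at most $\Psi_1+2L^2M\varepsilon$. For $t=1$, it is at least $\Psi_1$, and every point is assigned to its nearest center. So each single point $x\in C_i^1\cap C_j^t$ with $i\ne j$ satisfies
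$$0\le\|x-c_j^0\|^2-\|x-c_i^0\|^2\le2L^2M\varepsilon.$$
If $n_i^1\ge v$, then $\|c_i^0-c_j^0\|>\omega$, and $x$ is within $L^2M\omega$ of the bisector of $c_i^0$ and $c_j^0$. Since (E2) fails, there are fewer than $M$ such points over all times $t$ together. The clusters with $n_i^1<v$ contribute at most $kv=M$ further points. ∎

**Lemma 7.2.** *There is $P=k^{O(k/\gamma)}n^{2+\gamma}d^4/\sigma^2$ such that $\Pr[\Delta_L\le\varepsilon]\le(P\varepsilon)^{3/(2\gamma)}$ for all $\varepsilon>0$.*

*Proof.* We have $v/(v-d)\le1+\gamma/2$. By Lemma 2.2 and $\binom nv\le(en/v)^v$,
$$\Pr[\text{E1}]\le\big(Cn^{1+\gamma/2}\sqrt d\,\omega/\sigma\big)^{v-d}.$$

For (E2), fix the points and a pair of center indices for each of them, in at most $(enk^2/M)^M$ ways. The configurations in which all points lie exactly on their bisectors are described as in (6), with $kd+M$ auxiliary variables. They form a set of dimension at most $kd+M(d-1)$. Lemma 2.3 with $q=M-kd$ yields
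$$\Pr[\text{E2}]\le\big(Cn^{1+\gamma/2}k^4L^2d^2\omega/\sigma\big)^{M-kd}.$$

Suppose that neither event occurs and $\Delta_L\le\varepsilon$. For $1\le t\le L$, consider the rows $r_i^t=\mathbf 1_{C_i^t}-\mathbf 1_{C_i^1}$. By Lemma 7.1, they are supported on a common set of at most $2M$ points, and (7) gives
$$\|r_i^t(c_i^1)\|=n_i^t\|c_i^t-c_i^1\|\le L\sqrt{2nM}\,\omega.$$
Let $R$ be the dimension of their span. Some $R$ coordinates determine every vector in this span. So the assignments of these $R$ points determine each of the clusterings at times $1,\dots,L$. These clusterings are distinct, which gives $k^R\ge L$ and $R\ge h+k$.

For each cluster that has a row $r$ with $b(r)\ne0$, select one such row, and replace each row $r'$ of this cluster by $b(r)r'-b(r')r$. Keep the rows of the other clusters. The resulting vectors, together with the at most $k$ selected rows, span the original space. So $h$ of the resulting vectors are linearly independent. By (3), each such vector $\rho$ satisfies
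$$\Big\|\sum_e\rho_ex_e\Big\|\le6LM^{3/2}\sqrt n\,\omega.$$

Each vector is specified by at most two rows on the common support, so there are at most $n^{2M}9^{2Mh}$ choices for the $h$ vectors. Since $2M=hd/2$, Lemma 2.1 bounds the probability of this case by
$$\big(6\cdot9^{2ku}LM^{3/2}n\,\omega/\sigma\big)^{hd}.$$

In all three bounds, the base is at most $k^{O(k/\gamma)}n^{1+\gamma/2}d^2\omega/\sigma$ and the exponent is at least $3/\gamma$. If this common bound on the bases is at most 1, we lower the exponents to $3/\gamma$ and add. Otherwise the claim is trivial. ∎

## 8 Combining the Bounds

**Lemma 8.1.** *Let $p\ge1$, and suppose that $\Pr[\Delta_L\le\varepsilon]\le(P\varepsilon)^{3p/2}$ for all $\varepsilon>0$. Then $\mathbb E[T^p]^{1/p}=O(L(k+pndP))$.*

*Proof.* Write $\|Y\|_p=\mathbb E[|Y|^p]^{1/p}$. Integrating the tail bound gives $\mathbb E[(P\Delta_L)^{-5p/4}]\le6$, and hence $\|1/\Delta_L\|_{5p/4}\le6P$. The variable $\Psi^*$ is a sum of $nd$ squares of Gaussians whose means and variances lie in $[0,1]$, so $\|\Psi^*\|_{5p}=O(pnd)$. The claim follows from (2) and Hölder's inequality [7]. ∎

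### 8.1 Proof of Theorem 1.1

Let $P=Cn\max_qB_q^2/\sigma^2$. Distinguishing $q\le\ln n$ from $q>\ln n$ gives
$$P=O\big(n^5(n^{4/d'}\log^4n+k^4)\,d^4/\sigma^2\big).$$
For $d\ge4$, summing the series in Lemma 6.2 yields $\Pr[\Delta_4\le\varepsilon]\le(P\varepsilon)^{3/2}$. This inequality is trivial for $P\varepsilon\ge1$, and otherwise the series is dominated by a geometric one. Lemma 8.1 with $p=1$ proves the first bound.

Now let $d\in\{2,3\}$. Treating $q\le4$ separately shows that $P=O(n^5(n+k^4)/\sigma^2)$. Lemma 6.2 has an additional term for $q=2$, so
$$\Pr[\Delta_4\le\varepsilon]\le P'\varepsilon+\min\{1,(P\varepsilon)^{3/2}\},\qquad P'=O(n^6/\sigma^2).$$
We have $T\le W$ with $\ln W=O(k\log n)$. Since $\mathbb E[e^{\Psi^*/4}]\le C^n$, there is $\psi=O(n\log n)$ with $\Pr[\Psi^*>\psi]\le1/W$. This event contributes at most 1 to $\mathbb E[T]$. By (2),
$$\mathbb E[T]\le O(k)+4\int_1^W\Pr[\Delta_4\le\psi/y]\,dy=O(k+\psi P'\ln W+\psi P),$$
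which is the second bound. ∎

### 8.2 Proofs of Theorem 1.2 and Corollary 1.3

Apply Lemma 8.1 with $p=1/\gamma$ to Lemma 7.2. Both $L$ and $1/\gamma$ are at most $k^{O(k/\gamma)}$, and the theorem follows.

Under the assumption of the corollary, $\gamma=\sqrt{k\log k/\log n}$ tends to 0. Then $k^{O(k/\gamma)}=n^{O(\gamma)}$, and $1/\gamma$ eventually exceeds every fixed $p$. ∎

## 9 Conclusions

For all $d\ge2$, the smoothed number of iterations of $k$-means has degree at most $6+4/\max\{d,4\}$ in $n$, up to logarithmic factors. With few clusters, the degree is at most $3+o(1)$. We have no matching lower bounds, and both bounds remain far above the running-times seen in practice.

The exponent 6 arises where the two counts $m-a$ and $a-2$ meet, that is, for transition graphs of average degree about four. Using both families of equations at once might lower it, although graphs with very few vertices would then need a better treatment as well. It is also open whether a nearly cubic bound in $n$ is compatible with a polynomial dependence on $k$.
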